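\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Online Fair Division With Subsidy:\\ Short Proofs by Prices and Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods, with marginal values in $[0,1]$, arrive online and must be divided irrevocably among $n$ agents, with $m$ unknown in advance. Kulkarni, Mehta, Narayan and Ponitka proved that a total subsidy of $m(n-1)$ suffices for envy-freeness under separable piecewise-linear concave (SPLC) valuations, and that this is optimal even for additive valuations. We give a short proof from the definition of envy-freeness. It needs no envy graph, no characterization of envy-freeability and no welfare computation. The same approach proves their other theorems.
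\begin{itemize}
\item \textbf{Envy-Freeability:} Explicit prices give the positive results. One game on at most four items gives the impossibility for both binary submodular and binary supermodular valuations, replacing two separate case analyses.
\item \textbf{Subsidy Bounds:} We recover their upper and lower bounds for $k$-demand (with a common $k$), rank-one, restricted additive and identical valuations. For personalized $k$-valued valuations, our proof lowers their upper bound from $n^2k^n$ to $(n-1)k^n$.
\end{itemize}
\end{abstract}

\section{Introduction}

An allocation is envy-free if nobody would rather have another agent's share \cite{Foley}. With indivisible goods this may be unattainable, and a classical remedy is to add money \cite{Svensson,Maskin}. An allocation is \emph{envy-freeable} if some subsidies remove all of its envy. The usual analysis rests on two general results. First, an allocation is envy-freeable exactly when it is \emph{locally efficient}, meaning that permuting its bundles cannot raise the total value. Second, the least subsidies are the weights of heaviest paths in the \emph{envy graph} \cite{Aragones,HRS,HS}.

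Kulkarni, Mehta, Narayan and Ponitka \cite{KMNP} applied these results to goods that arrive online. With marginal values in $[0,1]$, a total subsidy of $n-1$ suffices offline for additive valuations \cite{Brustle}. Their main quantitative result shows that the online cost is $m$ times larger.

\medskip
\textsc{Main Theorem} (\cite[Theorem 4.1]{KMNP}). \emph{For SPLC valuations, envy-freeness can be achieved online with total subsidy at most $m(n-1)$. For every $\epsilon>0$, every online algorithm needs at least $m(n-1)-\epsilon$ on some additive instance.}
\medskip

The proof in \cite{KMNP}, the only one we know of, shows that the greedy allocation maximizes welfare, deduces envy-freeability from local efficiency, and then bounds the heaviest paths. Its lower bound is an induction that computes the welfare before and after an exchange of bundles. We simplify both halves by answering two questions.

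\begin{center}
\textbf{Question 1.} \emph{Can the subsidies be read off from the run of the algorithm?}
\end{center}

They can. The greedy algorithm gives each item to a highest bidder, where bids are marginal values. Price each type of item at its \emph{latest winning bid}. Every agent then holds a favorite bundle at these prices, so it is enough to refund the differences in price. This one step proves both envy-freeability and the bound $m(n-1)$.

\begin{center}
\textbf{Question 2.} \emph{How much of the valuations does an adversary need to track?}
\end{center}

For the Main Theorem, only the differences $d=v_1-v_i$ matter, through the necessary condition $d(X_1)\ge d(X_i)$. We let $d(S)$ be a small multiple of $S$ read as a binary number, with later items as more significant digits. The condition then says that agent~1 always holds the newest item. Differences also show that the binary submodular and binary supermodular impossibilities of \cite{KMNP} need only one proof, because replacing $(v_1,v_2)$ by $(|\cdot|-v_2,\,|\cdot|-v_1)$ exchanges the two classes and preserves $d$.

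The Main Theorem belongs to a classification made up of eleven theorems in \cite{KMNP}, and we prove all of them; see Table~\ref{tab:summary}. No outside result is used. A reader who wants only the Main Theorem needs the two brief lemmas of Section~\ref{sec:tools} and the proofs of Theorems~\ref{thm:splc} and~\ref{thm:main}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Valuation Class} & \textbf{Worst-Case Subsidy} & \textbf{Theorem Here} & \textbf{In \cite{KMNP}}\\
\hline\hline
Budget-additive & none suffices & \ref{thm:budget} & 3.4\\
Binary submodular & none suffices & \ref{thm:sub} & 3.5\\
Binary supermodular & none suffices & \ref{thm:super} & 3.6\\
\hline\hline
SPLC, additive & $m(n-1)$ & \ref{thm:splc}, \ref{thm:main} & 3.2, 4.1\\
\hline\hline
$k$-demand (common $k$) & $k(n-1)$ & \ref{thm:demand}, \ref{thm:demand2} & 3.3, 4.2\\
Personalized $k$-valued & at most $(n-1)k^n$ & \ref{thm:valued} & 4.3\\
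Rank-one & $n(n+1)/2-1$ & \ref{thm:rank} & 4.4\\
Restricted additive & $n(n-1)/2$ & \ref{thm:restricted} & 4.5\\
Identical monotone & $n-1$ & \ref{thm:identical} & 4.6\\
\hline
\end{tabular}
\caption{The results proved here, for marginal values in $[0,1]$. The first three rows use two agents. In the last five rows the supremum is also taken over $m$.}
\label{tab:summary}
\end{table}

What is new is the analysis. The allocation rules are those of \cite{KMNP}, apart from a small change for rank-one valuations. Our hard instances are adapted from theirs. In particular, the geometrically growing perturbations and the elimination adversary of Theorem~\ref{thm:restricted} are their ideas.

\subsection{Additional Related Work}

\paragraph{Fair Division With Subsidy.}
Supporting prices and their link with envy-freeness are classical \cite{SS,Svensson}, and neither lemma in Section~\ref{sec:tools} is new. Dupr\'e la Tour and Suzuki \cite[Lemma 4]{DS} convert prices into subsidies just as we do, in an offline setting and with prices taken from the envy graph. Pricing a bundle at its owner's value goes back to Knaster \cite{Knaster}. Aziz \cite{Aziz} uses these prices to obtain envy-freeness, and his argument covers the additive case of our Theorem~\ref{thm:splc}. Our SPLC prices are those of a uniform-price auction that charges the lowest accepted bid. Our rank-one payments are the familiar ones from position auctions \cite{EOS,Varian}.

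\paragraph{Online Fair Division.}
Benad\`e et al.\ \cite{Benade} study the trade-off between envy and efficiency when there is no money. Elkind et al.\ \cite{Elkind} maintain envy-freeness up to one item after every arrival for several classes, including restricted additive valuations. Teh et al.\ \cite{Teh} study subsidies in online house allocation, where, unlike here, items may be reassigned.

\section{Preliminaries}

There are $n\ge2$ agents, and the items $1,\dots,m$ are numbered in order of arrival. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb R$ with $v_i(\emptyset)=0$. As in \cite{KMNP}, all marginal values $v_i(S\cup\{g\})-v_i(S)$ lie in $[0,1]$. An allocation $X=(X_1,\dots,X_n)$ partitions the items that have arrived.

\subsection{Fairness Notions}

\begin{definition}
Subsidies $p_1,\dots,p_n\ge0$ make $X$ \emph{envy-free} if
\begin{equation}\label{eq:ef}
v_i(X_j)-v_i(X_i)\le p_i-p_j\qquad\text{for all } i,j\in[n].
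\end{equation}
The \emph{total subsidy} is $\sum_i p_i$. If such subsidies exist, $X$ is \emph{envy-freeable}.
\end{definition}

The left side of \eqref{eq:ef} is the \emph{envy} of $i$ for $j$. Since $p_j\ge0$, it is a lower bound on $p_i$.

\subsection{Online Setting}

We use the model of \cite{KMNP}. The algorithm assigns each item permanently when it arrives, and may query the value of any set of items seen so far. It does not know $m$, so it must keep the allocation envy-freeable after every arrival. All subsidy lower bounds refer to such algorithms.

Subsidies are paid when the input stops. At that point \eqref{eq:ef} is a linear system with known coefficients, and the algorithm can choose its cheapest nonnegative solution. For an upper bound it is therefore enough to exhibit one solution.

\subsection{Prices and Swaps}\label{sec:tools}

Prices $\pi_1,\dots,\pi_n$ \emph{support} $X$ if $v_i(X_i)-\pi_i\ge v_i(X_j)-\pi_j$ for all $i,j$.

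\begin{lemma}[Prices]\label{lem:price}
If $X$ has supporting prices, any two of which differ by at most $B$, then a total subsidy of at most $(n-1)B$ makes $X$ envy-free.
\end{lemma}
\begin{proof}
The numbers $p_i=\max_j\pi_j-\pi_i$ satisfy \eqref{eq:ef} and lie in $[0,B]$, and one of them is $0$.
\end{proof}

\begin{lemma}[Swaps]\label{lem:swap}
If $X$ is envy-freeable and $d=v_i-v_j$, then $d(X_i)\ge d(X_j)$.
\end{lemma}
\begin{proof}
Add \eqref{eq:ef} for $(i,j)$ and for $(j,i)$.
\end{proof}

\section{The Limits of Envy-Freeability}

\subsection{When It Can Be Maintained Online}

\subsubsection{SPLC Valuations}

In an SPLC instance the items are partitioned into types $M_t$. Agent $i$ gains $v^t_{i,\ell}$ from her $\ell$th item of type $t$, where $v^t_{i,1}\ge v^t_{i,2}\ge\cdots$, and her value for a bundle is the sum of these gains. Additive valuations are the case of one item per type.

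\begin{theorem}\label{thm:splc}
For SPLC valuations, an online algorithm can maintain an allocation with supporting prices in $[0,m]$, and hence maintain envy-freeability.
\end{theorem}
\begin{proof}
Call an agent's marginal value for the incoming item her \emph{bid}, and give the item to a highest bidder. At any time, price all items of type $t$ at the latest winning bid $\lambda_t\in[0,1]$ for that type. Let $\lambda(S)$ be the total price of a set $S$ of arrived items.

An agent's bids for a type never rise, so neither do the winning bids. Thus agent $i$ won each of her items of type $t$ with a bid of at least $\lambda_t$. Her latest bid for that type was at most $\lambda_t$, so any further item of the type would gain her at most $\lambda_t$. Hence in
\[
v_i(S)-\lambda(S)=\sum_t\ \sum_{\ell=1}^{|S\cap M_t|}\bigl(v^t_{i,\ell}-\lambda_t\bigr),
\]
the choice $S=X_i$ collects every positive term and no negative one. So the prices $\pi_i=\lambda(X_i)\in[0,m]$ support $X$.
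\end{proof}

\subsubsection{$k$-Demand Valuations}

A $k$-demand valuation has the form $v_i(S)=\max_{T\subseteq S,\,|T|\le k}\sum_{g\in T}v_i(\{g\})$. As in \cite{KMNP}, all agents have the same $k$.

\begin{theorem}\label{thm:demand}
For $k$-demand valuations, an online algorithm can maintain an allocation with supporting prices in $[0,k]$, and hence maintain envy-freeability.
\end{theorem}
\begin{proof}
Give each item $g$ to an agent maximizing $v_i(\{g\})$, and put $\pi_j=v_j(X_j)\in[0,k]$. Every item of $X_j$ is worth at least as much to $j$ as to $i$, so $v_i(X_j)-\pi_j\le0=v_i(X_i)-\pi_i$.
\end{proof}

\subsection{When It Cannot Be Maintained Online}

In this subsection there are two agents and $d=v_1-v_2$. By Lemma~\ref{lem:swap}, the algorithm fails as soon as $d(X_1)<d(X_2)$.

\subsubsection{Budget-Additive Valuations}

These have the form $v_i(S)=\min\{B_i,\sum_{g\in S}v_i(\{g\})\}$ for a budget $B_i$.

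\begin{theorem}\label{thm:budget}
Envy-freeability cannot be maintained online for budget-additive valuations, even with known budgets.
\end{theorem}
\begin{proof}
Agent 1 has budget $1$ and item values $1,1$. Agent 2 has budget $2$ and item values $\frac34,\frac12$. Then $d(\{1,2\})<d(\emptyset)<d(\{1\})<d(\{2\})$, the four numbers being $-\frac14,0,\frac14,\frac12$. The middle inequality forces item 1 to agent 1, and the outer two exclude both choices for item~2.
\end{proof}

\subsubsection{Binary Submodular and Supermodular Valuations}

A valuation is \emph{binary} if its marginal values lie in $\{0,1\}$. It is \emph{submodular} if marginal values never rise as the bundle grows, and \emph{supermodular} if they never fall.

\begin{theorem}\label{thm:sub}
Envy-freeability cannot be maintained online for binary submodular valuations, even with two agents and at most four items.
\end{theorem}
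\begin{proof}
The items are cells of a grid. Let $v_1(S)$ count the rows that $S$ meets, and let $v_2(S)$ count the columns. Both are binary submodular, and $d(S)=0$ when $|S|\le1$. Present $(1,1)$ and $(2,2)$. Up to renaming the indices, or transposing the grid and exchanging the agents, there are two cases.

\underline{Case 1:} \emph{Each agent $i$ holds $(i,i)$.} Present $(1,2)$. Then $(d(X_1),d(X_2))$ becomes $(-1,0)$ if agent 1 takes it, and $(0,1)$ if agent 2 does.

\underline{Case 2:} \emph{Agent 1 holds both.} Present $(1,3)$ and then $(2,3)$. The pair $(d(X_1),d(X_2))$ becomes $(-1,0)$ as soon as agent 1 takes one of them, and $(0,1)$ if agent 2 takes both.
\end{proof}

\begin{theorem}\label{thm:super}
Envy-freeability cannot be maintained online for binary supermodular valuations, even with two agents and at most four items.
\end{theorem}
\begin{proof}
With $v_1,v_2$ as above, the valuations $v_1'(S)=|S|-v_2(S)$ and $v_2'(S)=|S|-v_1(S)$ are binary supermodular. Since $v_1'-v_2'=d$, the same adversary wins.
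\end{proof}

\section{Subsidy Bounds}

Two of the lower bounds read a bundle as a binary fraction:
\[
\beta(S)=\sum_{g\in S}2^{g-m-1}\in[0,1).
\]
Each item outweighs all earlier items together, so \emph{the bundle containing the newest item has strictly the largest $\beta$}.

\subsection{Large Subsidies: The Main Theorem}

\begin{theorem}\label{thm:main}
For SPLC valuations, and in particular additive ones, envy-freeness can be achieved online with total subsidy at most $m(n-1)$. For all $n,m$ and $\epsilon>0$, there is an additive instance with $n$ agents and $m$ items on which every online algorithm needs at least $m(n-1)-\epsilon$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:price} to the prices of Theorem~\ref{thm:splc}.

\emph{Lower bound.} Let $\delta=\min\{1,\epsilon/n\}$, and put
\[
v_1(S)=|S|,\qquad v_i(S)=|S|-\delta\beta(S)\quad(i\ge2).
\]
After every arrival, Lemma~\ref{lem:swap} gives $\beta(X_1)\ge\beta(X_i)$ for all $i$, so agent 1 holds the newest item. She therefore receives all $m$ items. Each other agent must then be paid at least $m-\delta$, and $(n-1)(m-\delta)\ge m(n-1)-\epsilon$.
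\end{proof}

\subsection{Small Subsidies}

For the remaining five classes the bound does not depend on $m$.

\subsubsection{$k$-Demand Valuations}

\begin{theorem}\label{thm:demand2}
For $k$-demand valuations, envy-freeness can be achieved online with total subsidy at most $k(n-1)$. For every $\epsilon>0$, there is a $k$-demand instance on which every online algorithm needs at least $k(n-1)-\epsilon$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:price} to the prices of Theorem~\ref{thm:demand}.

\emph{Lower bound.} The instance of Theorem~\ref{thm:main} with $m=k$ is $k$-demand.
\end{proof}

\subsubsection{Personalized $k$-Valued Valuations}

Here the valuations are additive, and each agent has her own set of at most $k$ possible item values.

\begin{theorem}\label{thm:valued}
For personalized $k$-valued valuations, envy-freeness can be achieved online with total subsidy at most $(n-1)k^n$.
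\end{theorem}
\begin{proof}
The type of an item is its vector $t=(t_1,\dots,t_n)$ of values, so there are at most $k^n$ types. Deal the items of type $t$ cyclically, in a fixed order of nonincreasing $t_i$. Let $x_i^t$ be the number that agent $i$ holds, and let $\lambda_t$ be the value of this type to its latest recipient.

The counts $x_i^t$ and $x_j^t$ differ by at most one, and $x_i^t>x_j^t$ implies $t_i\ge\lambda_t\ge t_j$. Thus $(t_i-\lambda_t)(x_i^t-x_j^t)\ge0$ for all $i,j$. Summing over the types that have appeared shows that the prices $\pi_i=\sum_t\lambda_tx_i^t$ support $X$. They differ by at most $k^n$, so Lemma~\ref{lem:price} applies.
\end{proof}

\subsubsection{Rank-One Valuations}

Here $v_i=w_iq$, where $w_i\in[0,1]$ and $q$ is additive with item values $q_g\in[0,1]$.

\begin{theorem}\label{thm:rank}
For rank-one valuations, envy-freeness can be achieved online with total subsidy at most $n(n+1)/2-1$. For every $\epsilon>0$, there is a rank-one instance on which every online algorithm needs at least $n(n+1)/2-1-\epsilon$.
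\end{theorem}
\begin{proof}
\emph{Upper bound.} Number the agents so that $w_1\ge\dots\ge w_n$, and write $Q_i=q(X_i)$.\footnote{The weights need not be given. The first item of nonzero value reveals their ratios, and we may rescale so that $w_1=1$ and $q=v_1$. Earlier items are worthless and may go to anyone.} Give item $g$ to any agent $i\ge2$ with $Q_i+q_g\le Q_{i-1}$, or to agent 1 if there is none. This preserves $Q_1\ge\dots\ge Q_n$. Agent 1 receives an item only when all consecutive gaps are below $1$, so just afterwards $Q_1-Q_i\le i$. No other step increases $Q_1-Q_i$, so this bound always holds.

Pay $p_i=\sum_{r=2}^i w_r(Q_{r-1}-Q_r)$. For $j<i$, the order of the weights gives
\[
w_i(Q_j-Q_i)\le p_i-p_j\le w_j(Q_j-Q_i),
\]
which is \eqref{eq:ef} for $(i,j)$ and $(j,i)$. Since $p_1=0$ and $p_i\le Q_1-Q_i\le i$, the total is at most $2+\dots+n=n(n+1)/2-1$.

\emph{Lower bound.} Take $m=n(n-1)/2+1$ items.\footnote{This is the length drawn in Figure 1 of \cite{KMNP}; the text there takes $m=n(n+1)/2$.} Let $\delta=\min\{\frac12,\frac{\epsilon}{2n^2}\}$, choose $1\ge w_1>\dots>w_n\ge1-\delta$, and put $q(S)=(1-\delta)|S|+\delta\beta(S)$.

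By Lemma~\ref{lem:swap}, $q(X_i)\ge q(X_{i+1})$ at all times. Whenever agent $i+1$ has just received an item, $\beta(X_{i+1})>\beta(X_i)$, and so $|X_{i+1}|<|X_i|$. The final sizes therefore decrease strictly until they reach $0$, and then stay at $0$. As $m>(n-1)+\dots+1$, this forces $|X_1|\ge n$. All item values lie in $[1-2\delta,1]$, so
\[
\sum_ip_i\ge\sum_i\bigl(v_i(X_1)-v_i(X_i)\bigr)\ge(1-2\delta)n^2-m\ge\frac{n(n+1)}2-1-\epsilon.\qedhere
\]
\end{proof}

\subsubsection{Restricted Additive Valuations}

Here the valuations are additive, and each item $g$ has a number $u_g$ with $v_i(\{g\})\in\{0,u_g\}$ for all $i$. They are \emph{binary additive} if every $u_g$ is $1$.

\begin{theorem}\label{thm:restricted}
For restricted additive valuations, envy-freeness can be achieved online with total subsidy at most $n(n-1)/2$. Every online algorithm needs at least $n(n-1)/2$ on some binary additive instance.
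\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $a_i=v_i(X_i)$. Give each item to an agent with least $a_i$ among those who value it positively, or to anyone if nobody does. Then $v_i(X_j)\le a_j$, so the envy of $i$ for $j$ is at most $a_j-a_i$. This envy rises only when $j$ receives an item that $i$ values, and just before that $a_j-a_i\le0$. Hence it is always at most $\min\{1,a_j-a_i\}$.

At the end, number the agents so that $a_1\ge\dots\ge a_n$, and pay $p_i=\sum_{r=2}^i\min\{1,a_{r-1}-a_r\}$. Then $p_i-p_j\ge\min\{1,a_j-a_i\}$ for $j<i$, and $p_i-p_j\ge a_j-a_i$ for $j>i$. So \eqref{eq:ef} holds, and $p_i\le i-1$ gives the bound.

\emph{Lower bound.} All agents start \emph{active}. Call an active agent \emph{poorest} if no active agent holds fewer items. While active agents remain, the adversary repeats the following step. If there is just one poorest agent, it retires her. Otherwise it presents an item worth $1$ to the active agents and $0$ to the retired ones. Number the agents in order of retirement.

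An item arrives only when at least two agents are poorest, so the size of a poorest agent's bundle is constant between retirements. A poorest agent has therefore received nothing since the latest retirement. In particular, as long as agent $i+1$ receives nothing after her own retirement, all her items arrived while $i$ was active, and
\begin{equation}\label{eq:chain}
v_i(X_{i+1})=|X_{i+1}|.
\end{equation}

We claim that no retired agent receives an item. Suppose that $r$ is the first to do so, at a time when $1,\dots,s$ are retired, and call one poorest agent $s+1$. Then \eqref{eq:chain} holds for $r\le i\le s$, and $v_{s+1}(X_r)=|X_r|$ because $s+1$ is active. Adding \eqref{eq:ef} over the pairs $(r,r+1),\dots,(s,s+1),(s+1,r)$ gives $\sum_{i=r}^{s+1}|X_i|\le\sum_{i=r}^{s+1}v_i(X_i)$. This is false, since $r$ holds an item worth $0$ to her.

If everyone retires, then $|X_1|<\dots<|X_n|$. Now \eqref{eq:ef} and \eqref{eq:chain} give $p_i\ge p_{i+1}+1$, so the total is at least $n(n-1)/2$. Otherwise retirements cease and items keep arriving. The poorest size stays fixed while the largest bundle grows without bound. A poorest agent values every item, so her envy eventually reaches $n(n-1)/2$, and the adversary stops there.
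\end{proof}

\subsubsection{Identical Monotone Valuations}

\begin{theorem}\label{thm:identical}
If all agents share a monotone valuation $v$, envy-freeness can be achieved online with total subsidy at most $n-1$. On some such instance every online algorithm needs at least $n-1$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The prices $\pi_i=v(X_i)$ support every allocation. Giving each item to an agent with least $\pi_i$ keeps them within $1$ of each other, so Lemma~\ref{lem:price} applies.

\emph{Lower bound.} If there is a single item, of value $1$, then $n-1$ agents have envy $1$.
\end{proof}

\section{Discussion}

\paragraph{Comparison with the Original Proof.}
The upper bound of the Main Theorem previously rested on three results: the optimality of the greedy allocation, the characterization by local efficiency, and the heaviest-path lemma \cite[Theorems 3.2 and 2.3, Lemma 2.5]{KMNP}. We neither use nor reprove any of them. The heaviest paths give the exact minimum subsidy of every envy-freeable allocation, whereas a worst-case bound needs only one feasible payment vector, and the winning bids provide one.

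The lower bound keeps the doubling idea of \cite{KMNP} and drops the welfare calculations. For two additive agents, doubling is unavoidable in any instance that forces every item to agent 1. Indeed, \eqref{eq:ef} then confines $p_1-p_2$ to an interval that is nonempty exactly when $d(X_1)\ge d(X_2)$, where $d=v_1-v_2$. So item $g$ is denied to agent 2 only if $d(\{g\})>d(\{1,\dots,g-1\})$.

\paragraph{Open Problems.}
The optimal subsidy for $k$-valued instances, asked for in \cite{KMNP}, is not determined here: Theorem~\ref{thm:valued} comes with no matching lower bound. Its proof prices each type separately, and it is natural to ask whether coordinating the types can remove the exponential dependence on $n$.

\end{document}
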